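\documentclass[12pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib,enumerate}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\noise}{\tilde{\epsilon}}

\begin{document}
\title{The support and tails of the prior determine whether independent additive noise can reverse signal-posterior monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{ch2011} (CH) and \cite{h2020} (H) show that for a bounded prior, independent additive noise can make the posterior after a lower signal first order stochastically dominate the posterior after a higher one. This note replaces boundedness with a necessary and sufficient condition, which covers every nondegenerate prior on the real line when the noise has a continuous density. Unimodal noise can produce the reversal exactly when the support of the prior is not the whole line. Conditioning on the signal passing a cutoff can produce it exactly when the prior is bounded above.

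No independent additive noise reverses a normal prior, or any other prior with a positive continuous density that is monotone in both tails. For a class of priors with oscillating tails, the posterior strictly decreases over a whole interval of signals, although both the prior and the noise have full support. This answers a question left open by H.
\end{abstract}

\section{Introduction}

\cite{milgrom1981} shows that a higher signal is better news under every prior exactly when the signal has the monotone likelihood ratio property. \cite{ch2011} (CH) prove that for a nondegenerate bounded prior, independent additive noise can turn the ranking around, so that the posterior after a lower signal first order stochastically dominates (FOSDs) the posterior after a higher one. \cite{ll2019} (LL) find a similar effect on the mean when the observer only learns that the signal passed a cutoff. Theorem~1 of \cite{h2020} (H) unifies the two findings.\footnote{Results of H are numbered as in arXiv:1910.03117.} Given a bounded interval, one unimodal noise reverses the FOSD ranking for all priors with that support, and a second noise does so for cutoffs. H also treats priors bounded on one side, and asks whether a reversal is possible when the variable of interest and the noise are both unbounded in both directions.

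The present note determines which priors can be reversed. The main result, Theorem~\ref{thm:main}, allows any nondegenerate prior and any independent additive noise with a continuous pdf. A reversal at some pair of signals can always be produced unless the prior has full support and an almost everywhere positive pdf outside a bounded interval. In the remaining case, it can be produced if and only if the tails of the pdf rise often enough, as measured by the convergence of an explicit series.

The answer to the question of H is thus affirmative, but it depends on the prior. If the prior pdf is proportional to $e^{\theta\sin x}/\cosh x$, then no independent additive noise produces a reversal when $|\theta|\leq1$. When $|\theta|>1$, a noise with a positive pdf and exponentially bounded tails reverses every pair of signals in an interval.

The constructions in CH and H order the posteriors by a monotone likelihood ratio, which does not depend on the shape of the prior. That method cannot reach full-support priors, because it would then also reverse the normal one. Here, necessity is proved by iterating a monotone coupling of the two posteriors. The resulting Markov chain runs off to infinity, and almost every path makes the series converge. For sufficiency, the noise is assembled from bumps placed along such paths.

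Section~\ref{sec:support} finds all supports for which the reversals in the theorem of H remain possible. Section~\ref{sec:ruleout} derives the necessary condition on the tails, and Section~\ref{sec:main} completes the characterization. Section~\ref{sec:interval} obtains reversals on an interval of signals.

\section{The supports to which the previous results extend}
\label{sec:support}

The variable of interest $X$ is nondegenerate, with distribution $\mu$ and cdf $F_X$. The signal is $Z=X+\noise$, where the noise $\noise$ is always independent of $X$. Unless stated otherwise, $\noise$ has a continuous pdf $f$. Only signals $z$ with $m(z):=\int f(z-x)d\mu(x)\in(0,\infty)$ are considered, and their posteriors are
\[
F_{X|Z}(w|z)=\frac{1}{m(z)}\int_{(-\infty,w]}f(z-x)d\mu(x).
\]
Signals $z_1<z_2$ form a \emph{weak reversal} if $F_{X|Z}(\cdot|z_1)\leq F_{X|Z}(\cdot|z_2)$. They form a \emph{reversal} if the dominance is strict, meaning that the two cdfs also differ. Call $X$ \emph{reversible} if some noise with a continuous pdf produces a reversal. Table~\ref{tab:notation} lists the remaining notation.

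\begin{table}[h!]
\centering
\caption{Notation for a prior, a noise and signals $z_1<z_2$.}
\label{tab:notation}
\begin{tabular}{cll}
\hline
Symbol & Definition & Meaning\\
\hline
$d$ & $z_2-z_1$ & distance between the signals\\
$c$ & $m(z_1)/m(z_2)$ & odds of the lower signal\\
$g(x)$ & $f(z_1-x)$ & likelihood of $z_1$; that of $z_2$ is $g(x-d)$\\
$p(x)$ & $F_X'(x)$, where it exists and is finite & prior density\\
\hline
\end{tabular}
\end{table}

For $w\in[-\infty,\infty)$, define
\begin{equation}
\label{eq:T}
T_g(w):=\int_{(w,\infty)}[g(x)-cg(x-d)]\,d\mu(x).
\end{equation}
By Bayes' rule, $T_g(w)=m(z_1)[F_{X|Z}(w|z_2)-F_{X|Z}(w|z_1)]$, so a weak reversal means $T_g\geq0$. The \emph{reflection} that replaces $(X,\noise,z_1,z_2)$ by $(-X,-\noise,-z_2,-z_1)$ preserves reversals and weak reversals. It keeps $d$ and replaces $c$ by $1/c$.

One observation is used twice below. If $X$ has support $\R$ and $f$ is continuous or unimodal, then a weak reversal implies
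\begin{equation}
\label{eq:unbounded}
\int_w^\infty g(x)dx>0\quad\text{for all }w.
\end{equation}
Otherwise $s:=\sup\{x:g(x)>0\}$ is finite. Then $g(x)$ vanishes on $(s,\infty)$, while $g(x-d)$ is positive on an open subinterval of it, so $T_g(s)<0$.

The first theorem keeps the order of quantifiers of H, in which the noise depends only on the support. The support in Theorem~1 of H is $A=[a,b]$, and the signals are $b$ and $2b-a$.

\begin{thm}
\label{thm:support}
Let $A\subseteq\R$ be closed and contain at least two points.
\begin{enumerate}[(a)]
\item If $b:=\sup A<\infty$, let $f(t)=(1+|t|)^{-3}$. For every $X$ with support $A$ and all $z_2>z_1\geq b$, the signals $z_1,z_2$ form a reversal, and $F_{X|Z}(\cdot|Z\geq z_1)$ strictly FOSDs $F_{X|Z}(\cdot|Z\geq z_2)$.
\item If $\sup A=\infty$, then $F_{X|Z}(\cdot|Z\geq z_1)$ does not strictly FOSD $F_{X|Z}(\cdot|Z\geq z_2)$ for any $X$ with support $A$, any $z_1<z_2$ and any noise distribution.
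\item If $A\neq\R$, then one continuous unimodal noise pdf and one pair of signals produce a reversal for every $X$ with support $A$.
\item If $A=\R$, then no unimodal noise pdf, continuous or not, produces even a weak reversal for any $X$ with support $A$.
\end{enumerate}
\end{thm}
\begin{proof}
If one distribution has a strictly increasing density with respect to another, nondegenerate one, then that density crosses $1$ once, from below. The first distribution therefore strictly FOSDs the second. This standard fact is used in (a) and (c).

(a) For $x\leq b\leq z$, the likelihood of $Z=z$ is $(1+z-x)^{-3}$ and that of $Z\geq z$ is $\frac12(1+z-x)^{-2}$. In both cases, the likelihood ratio of $z_1$ to $z_2$ is a positive power of $1+\frac{z_2-z_1}{1+z_1-x}$, which strictly increases in $x$.

(b) As $w\to\infty$, $\Pr(Z\geq z_i|X>w)\geq\Pr(\noise\geq z_i-w)\to1$. Hence
\[
\frac{\Pr(X>w|Z\geq z_1)}{\Pr(X>w|Z\geq z_2)}\longrightarrow\frac{\Pr(Z\geq z_2)}{\Pr(Z\geq z_1)}.
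\]
Dominance requires the limit to be at least $1$. Then $\Pr(z_1\leq Z<z_2)=0$, so the two conditional distributions coincide.

(c) After a reflection if necessary, there is an interval $[u,u+2d]$, $d>0$, that misses $A$ and has at least two points of $A$ to its left. Indeed, a finite $A$ allows $u>\sup A$, and an infinite $A$ has two points on one side of any interval that misses it. Choose $f$ so that $g$ is proportional to the function that equals $(1+u-x)^{-3}$ for $x\leq u$, falls linearly to $0$ on $[u,u+d]$, and vanishes afterwards. Both posteriors have the same null sets as the restriction of $\mu$ to $(-\infty,u)$. On that half-line, $g(x)/g(x-d)=[1+d/(1+u-x)]^3$ strictly increases.

(d) Suppose there is a weak reversal. By reflection, assume $c\geq1$. Let $x^*$ be a mode of $g$. For $x>x^*+d$, $g(x)\leq g(x-d)\leq cg(x-d)$. Thus $T_g(x^*+d)\geq0$ forces $g(x)=g(x-d)$ for $\mu$-almost all such $x$, which form a dense subset of $(x^*+d,\infty)$. By monotonicity, $g$ is constant on each corresponding interval $(x-d,x)$. These intervals cover $(x^*,\infty)$, so $g$ is constant there. The constant is zero by integrability, contradicting~(\ref{eq:unbounded}).
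\end{proof}

Part (a) uses the log-convex tail argument of Corollary~8 in H and is included for completeness. Part (c) applies that argument at a gap in the support. Parts (b) and (d) show that neither conclusion extends to any further support. What remains is a prior with full support and a noise that is not unimodal.

\section{Ruling out a reversal for every noise}
\label{sec:ruleout}

The right tail of $X$ is called \emph{regular} if on some half-line $(R,\infty)$, the distribution $\mu$ has a pdf that is positive almost everywhere. Given $d,c>0$, a \emph{$(d,c)$-ladder} for $X$ is a sequence $(x_n)_{n\geq0}$ with $x_{n+1}\geq x_n+d$, such that all $p(x_n)$ and $p(x_n+d)$ exist and are positive, and
\begin{equation}
\label{eq:ladder}
\sum_{n=1}^{\infty}[1+p(x_n)]\;c^n\prod_{k=1}^{n}\frac{p(x_{k-1}+d)}{p(x_k)}<\infty.
\end{equation}
The $k$-th ratio is below $1$ exactly when the density rises across $[x_{k-1}+d,x_k]$. Its changes across the intervals $[x_k,x_k+d]$ are not counted. The factor $1+p(x_n)$ may be omitted if $p$ is bounded. Deleting finitely many initial terms of a ladder leaves a ladder.

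If $X$ has a positive, bounded and continuous pdf, then the results of this section do not need the noise to have a density. For any noise distribution, $Z$ then has the positive continuous pdf $m(z)=\E[p(z-\noise)]$, and the posterior is $F_{X|Z}(w|z)=\E[p(z-\noise)\mathbf{1}_{z-\noise\leq w}]/m(z)$. This agrees with the earlier formula when $f$ exists.

\begin{lemma}
\label{lem:necessary}
Let $X$ have support $\R$ and a regular right tail. If there is a weak reversal with distance $d$ and odds $c$, then $X$ has a $(d,c)$-ladder. If $X$ has a positive, bounded and continuous pdf, then this holds for any noise distribution.
\end{lemma}
\begin{proof}
Let $\nu$ be the distribution of $z_1-\noise$, so that $d\nu=g\,dx$ when the noise has a pdf. The support of $\nu$ is unbounded above. For continuous $f$, this is~(\ref{eq:unbounded}). In the case of an arbitrary noise, the two posteriors have the supports $\operatorname{supp}\nu$ and $d+\operatorname{supp}\nu$, so a finite upper endpoint would contradict dominance.

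Hence $R$ can be chosen so that $p$ is an almost everywhere positive pdf of $\mu$ on $(R,\infty)$ and $\nu((R,R+d])>0$. Let $D$ be the Borel set of $x>R$ at which $p(x)$ and $p(x+d)$ exist and are positive. The set $(R,\infty)\setminus D$ is null for both $\nu$ and Lebesgue measure. It is empty in the case of an arbitrary noise.

Evaluating the quantile functions of the two posteriors at one uniform random variable gives $Y_1\geq Y_2$, where $Y_i$ has the cdf $F_{X|Z}(\cdot|z_i)$. On $(R,\infty)$, the distribution of $Y_1$ is $p(y)d\nu(y)/m(z_1)$, and that of $Y_2-d$ is $cp(x+d)d\nu(x)/m(z_1)$. Let $Q(x,\cdot)$ be a regular conditional distribution of $Y_1$ given $Y_2-d=x$. For Borel $B\subseteq(R,\infty)$,
\begin{equation}
\label{eq:coupling}
\int_D cp(x+d)Q(x,B)d\nu(x)=m(z_1)\Pr(Y_2-d>R,\ Y_1\in B)\leq\int_Bp\,d\nu.
\end{equation}
Taking $B=(R,\infty)\setminus D$ and using $Y_1\geq Y_2$ shows that $Q(x,D\cap[x+d,\infty))=1$ for $\nu$-almost all $x\in D$. On the exceptional null set, redefine $Q(x,\cdot)$ to be uniform on $[x+d,x+d+1]$. The equality then holds for all $x\in D$, and~(\ref{eq:coupling}) is unaffected.

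From now on, restrict $\nu$ to $D$, and let $\nu_0\neq0$ be its further restriction to $(R,R+d]$. Define a kernel on $D$ by
\[
K(x,dy):=\frac{cp(x+d)}{p(y)}Q(x,dy).
\]
By~(\ref{eq:coupling}), the measure $\nu K:=\int K(x,\cdot)d\nu(x)$ satisfies $\nu K\leq\nu$. It puts no mass on $(R,R+d]$, so $\nu_0+\nu K\leq\nu$. Induction gives $\sum_{n=0}^{N}\nu_0K^n\leq\nu$ for every $N$. Integrating $1+p$ yields
\[
\sum_{n\geq1}\int(1+p)\,d(\nu_0K^n)\leq\int_D(1+p)\,d\nu\leq1+m(z_1)<\infty.
\]
Let $(x_n)$ be the Markov chain on $D$ with initial distribution $\nu_0/\nu_0(D)$ and transition kernel $Q$. The leftmost expression equals $\nu_0(D)$ times the expectation of the series in~(\ref{eq:ladder}). That series is therefore finite almost surely. Also $x_{n+1}\geq x_n+d$ almost surely, so almost every path is a ladder.
\end{proof}

The quantile coupling is classical, as is the iteration of $\nu_0+\nu K\leq\nu$, which comes from the theory of excessive measures of Markov chains. The lemma implies that a monotone right tail requires the higher signal to be the more likely one, and a monotone left tail requires the opposite. The next corollary exploits this conflict.

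\begin{cor}
\label{cor:monotone}
Let $X$ have support $\R$ and, for $|x|>R$, a pdf $q(x)e^{h(x)}$. Suppose $q$ is nonincreasing on $(R,\infty)$ and nondecreasing on $(-\infty,-R)$, and $h$ has finite total variation on $\R$. Then no continuous noise pdf produces a weak reversal. If in addition $X$ has a positive continuous pdf on $\R$, then no noise distribution does.
\end{cor}
\begin{proof}
Full support and monotonicity imply $q>0$, so $X$ and $-X$ have regular right tails. Under the additional assumption, the pdf is also bounded. Take $q$ and $h$ right-continuous on $(R,\infty)$, so that $p=qe^h$ there wherever $p$ exists. Let $V$ be the total variation of $h$. For a $(d,c)$-ladder with $x_0>R$, the intervals $[x_{k-1}+d,x_k]$ are disjoint, so every product in~(\ref{eq:ladder}) is at least $e^{-V}$. Convergence requires $c<1$.

By Lemma~\ref{lem:necessary}, a weak reversal must therefore have $c<1$. The same argument after reflection gives $1/c<1$, a contradiction.
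\end{proof}

With $h=0$, Corollary~\ref{cor:monotone} covers the normal, logistic, Laplace and Student distributions and all their finite mixtures. In particular, no single noise reverses all priors with support $\R$, even if unimodality is dropped.

\section{Variable of interest with an arbitrary distribution}
\label{sec:main}

The converse of Lemma~\ref{lem:necessary} is proved by building the noise separately in each tail and then joining the pieces. Fix $d,c>0$. For any continuous $g\geq0$, let
\[
\|g\|:=\int g(x)dx+\int[g(x)+g(x-d)]d\mu(x),
\]
and define $T_g$ by~(\ref{eq:T}) if $\|g\|<\infty$. A \emph{block beyond $r$} is a $C^\infty$ function $g\geq0$ that vanishes on $(-\infty,r]$ and satisfies $\|g\|<\infty$, $T_g\geq0$ and $T_g(-\infty)=1$. Note that then $T_g(w)=1$ for all $w\leq r$. The triple $(X,d,c)$ \emph{has blocks} if there is a block beyond every $r$.

\begin{lemma}
\label{lem:glue}
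If $(X,d,c)$ and $(-X,d,1/c)$ have blocks, then there is a positive $C^\infty$ noise pdf such that $F_{X|Z}(w|0)<F_{X|Z}(w|d)$ for every $w\in\R$.
\end{lemma}
\begin{proof}
For $k\in\mathbb{Z}$, let $r_k:=|k|+1+d$. Let $g_k^+$ and $h_k$ be blocks beyond $r_k$ for $(X,d,c)$ and $(-X,d,1/c)$ respectively. Put $g_k^-(x):=h_k(-x-d)/c$. With $y=-x$,
\[
g_k^-(x)-cg_k^-(x-d)=-[h_k(y)-c^{-1}h_k(y-d)].
\]
Consequently $T_{g_k^-}\geq-1=T_{g_k^-}(-\infty)$, and $T_{g_k^-}(w)=0$ for $w\geq-r_k$. Also $\|g_k^-\|<\infty$.

Let $\phi_k\geq0$ be $C^\infty$ and positive exactly on $(k-1,k+1)$. The function $T_{\phi_k}$ equals a constant $s_k$ for $w\leq-r_k$ and vanishes for $w\geq r_k$. Choose $M_k>\sup_w|T_{\phi_k}(w)|$ and define
\[
g_k:=\phi_k+M_kg_k^++(M_k+s_k)g_k^-\geq0.
\]
Then
\[
T_{g_k}(w)=\begin{cases}
(M_k+s_k)[1+T_{g_k^-}(w)]\geq0 & \text{if } w\leq-r_k,\\
T_{\phi_k}(w)+M_k>0 & \text{if } |w|<r_k,\\
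M_kT_{g_k^+}(w)\geq0 & \text{if } w\geq r_k,
\end{cases}
\]
and $T_{g_k}(-\infty)=0$.

Set $g:=\sum_k2^{-|k|}g_k/\|g_k\|$. The sum is locally finite, because $g_k(x)=0$ for $|x|<|k|-1$. Thus $g$ is positive and $C^\infty$, with $\|g\|<\infty$, $T_g(-\infty)=0$ and $T_g>0$ on $\R$. Take $f(t):=g(-t)/\int g(x)dx$. Then $m(0)$ and $m(d)$ are positive and finite, and $T_g(-\infty)=0$ says that $m(0)/m(d)=c$. Hence $F_{X|Z}(w|d)-F_{X|Z}(w|0)=T_g(w)/\int g\,d\mu>0$.
\end{proof}

The next lemma supplies blocks in three situations.

\begin{lemma}
\label{lem:blocks}
Let $X$ have support $\R$.
\begin{enumerate}[(a)]
\item If $c<1$, then $(X,d,c)$ has blocks for every $d>0$.
\item If $X$ has a $(d,c)$-ladder, then $(X,d,c)$ has blocks.
\item If the right tail of $X$ is not regular, then there is $d>0$ such that $(X,d,c)$ has blocks for every $c>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\chi$ be $C^\infty$ and nondecreasing, equal to $0$ on $(-\infty,r]$ and to $1$ on $[r+1,\infty)$. The function $g(x)=c^{x/d}\chi(x)$ is bounded and integrable. The difference $g(x)-cg(x-d)=c^{x/d}[\chi(x)-\chi(x-d)]$ is nonnegative, and positive on some open interval. A multiple of $g$ is therefore a block beyond $r$.

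Parts (b) and (c) share a construction. Let $\rho_0,\rho_1,\ldots$ be $C^\infty$ pdfs supported in compact intervals $J_n\subset(r,\infty)$ with $\max J_n+d<\min J_{n+1}$. The numbers
\[
p_n:=\int\rho_n(x)d\mu(x),\qquad q_n:=\int\rho_n(x-d)d\mu(x)
\]
are positive by full support. Define $t_0:=1/p_0$ and $t_{n+1}:=ct_nq_n/p_{n+1}$. Suppose
\begin{equation}
\label{eq:summable}
\sum_nt_n(1+p_n)<\infty.
\end{equation}
Then $g:=\sum_nt_n\rho_n$ is $C^\infty$, and $\|g\|=\sum_nt_n(1+p_n+q_n)<\infty$ because $ct_nq_n=t_{n+1}p_{n+1}$. Moreover,
\[
g(x)-cg(x-d)=t_0\rho_0(x)+\sum_{n\geq0}[t_{n+1}\rho_{n+1}(x)-ct_n\rho_n(x-d)].
\]
The first term is nonnegative with $\mu$-integral $1$. Each bracket has $\mu$-integral $0$, and its negative part lies to the left of its positive part, so its integral over any $(w,\infty)$ is nonnegative. Thus $g$ is a block beyond $r$.

It remains to choose the $\rho_n$ so that~(\ref{eq:summable}) holds. For a compactly supported $C^\infty$ pdf $\rho$, write $\rho_{x,\eta}(y):=\eta^{-1}\rho((y-x)/\eta)$. Wherever $p(x)$ exists, integration by parts gives
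\begin{equation}
\label{eq:mollify}
\int\rho_{x,\eta}\,d\mu=-\int\rho'(t)\frac{F_X(x+\eta t)-F_X(x)}{\eta}\,dt\longrightarrow p(x)\quad\text{as }\eta\downarrow0.
\end{equation}

(b) Delete initial terms of the ladder so that $x_0>r+2$. Take $\rho$ supported in $[-2,-1]$ and $\rho_n:=\rho_{x_n,\eta_n}$, where $\eta_0\leq1$ and $\eta_{n+1}<\eta_n/2$. The intervals $J_n=[x_n-2\eta_n,x_n-\eta_n]$ are separated as required, even if $x_{n+1}=x_n+d$. By~(\ref{eq:mollify}), the $\eta_n$ can be chosen successively so small that
\[
|\ln p_n-\ln p(x_n)|\leq2^{-n},\qquad|\ln q_n-\ln p(x_n+d)|\leq2^{-n}.
\]
Since $t_n=t_0c^n\prod_{k=1}^n(q_{k-1}/p_k)$, the terms of~(\ref{eq:summable}) with $n\geq1$ are at most a constant times those of~(\ref{eq:ladder}).

(c) Take $\rho$ supported in $[-1,1]$ with $\rho(0)>0$. The first step is to find $d\in(0,1)$ and $x_n\to\infty$ such that for every $n$,
\begin{equation}
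\label{eq:irregular}
\lim_{\eta\downarrow0}\int\rho_{x_n,\eta}\,d\mu\in(0,\infty],\qquad
\lim_{\eta\downarrow0}\frac{\int\rho_{x_n+d,\eta}\,d\mu}{\int\rho_{x_n,\eta}\,d\mu}=0.
\end{equation}

Suppose the singular part of $\mu$ puts mass on every half-line $(R,\infty)$. A finite singular measure has an infinite symmetric derivative almost everywhere with respect to itself \citep[Theorem~7.15]{rudin1987}. So there are $x_n\to\infty$ with $\mu((x_n-\eta,x_n+\eta))/\eta\to\infty$ as $\eta\downarrow0$, which makes the first limit infinite. Because $F_X$ is differentiable almost everywhere, all $p(x_n+d)$ exist for almost every $d\in(0,1)$. For such $d$, the second limit follows from~(\ref{eq:mollify}).

Otherwise, $p$ is a pdf of $\mu$ on some $(R,\infty)$. By full support, $E:=\{x>R:p(x)>0\}$ has positive Lebesgue measure in every open subinterval of $(R,\infty)$. As the tail is not regular, for each integer $k>R+1$ there is a bounded set $N_k\subset(k,\infty)$ of positive Lebesgue measure on which $p=0$. The function $\psi_k(d):=\int_{N_k}\mathbf{1}_E(y-d)dy$ is continuous, being a convolution of an integrable and a bounded function. By Fubini's theorem, its integral over every open subinterval of $(0,1)$ is positive. Thus $\{d\in(0,1):\psi_k(d)>0\}$ is open and dense in $(0,1)$. By Baire's theorem, some $d$ belongs to all these sets. For this $d$, there are $x_n\to\infty$ with $p(x_n)>0=p(x_n+d)$, so~(\ref{eq:mollify}) gives~(\ref{eq:irregular}).

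Now fix $c$ and $r$. Pass to a subsequence with $x_0>r+1$ and $x_{n+1}\geq x_n+3$. Pick $\delta_n\in(0,1)$ strictly below the first limit in~(\ref{eq:irregular}). Then take $\rho_n:=\rho_{x_n,\eta_n}$, with $\eta_n\leq1$ so small that $p_n\geq\delta_n$ and $cq_n/p_n\leq\delta_{n+1}/2$. Since $t_0p_0=1$ and $t_{n+1}p_{n+1}\leq t_np_n\delta_{n+1}/2$, it follows that $t_np_n\leq2^{-n}\delta_n$ and $t_n\leq2^{-n}$ for $n\geq1$. This proves~(\ref{eq:summable}).
\end{proof}

The characterization follows by combining the lemmas. It allows the prior to have atoms, a singular continuous part or no finite moments.

\begin{thm}
\label{thm:main}
A nondegenerate $X$ is reversible by an independent additive noise with a continuous pdf if and only if at least one of the following holds:
\begin{enumerate}[(i)]
\item the support of $X$ is not $\R$;
\item the right tail of $X$ or of $-X$ is not regular;
\item $X$ or $-X$ has a $(d,c)$-ladder for some $d>0$ and $c>1$;
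\item for some $d>0$, both $X$ and $-X$ have a $(d,1)$-ladder.
\end{enumerate}
If $X$ is reversible and has support $\R$, then the noise pdf can be chosen positive and $C^\infty$, with $F_{X|Z}(w|z_1)<F_{X|Z}(w|z_2)$ for every $w\in\R$. If $X$ is not reversible, then no continuous noise pdf produces even a weak reversal.
\end{thm}
\begin{proof}
Under (i), Theorem~\ref{thm:support}(c) applies, so let the support be $\R$. Under (ii) or (iii), Lemma~\ref{lem:blocks}(c) or (b) gives $d>0$ and $c>1$ for which one of $X$ and $-X$ has blocks. The other has blocks for $d$ and $1/c$ by Lemma~\ref{lem:blocks}(a). Under (iv), both have blocks for $d$ and $c=1$ by Lemma~\ref{lem:blocks}(b). In each case, Lemma~\ref{lem:glue} provides the required noise.

Conversely, suppose that (i) and (ii) fail and that there is a weak reversal with distance $d$ and odds $c$. By Lemma~\ref{lem:necessary} and reflection, $X$ has a $(d,c)$-ladder and $-X$ has a $(d,1/c)$-ladder. Then (iii) holds if $c\neq1$, and (iv) holds if $c=1$.
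\end{proof}

For an example of (iii), let $p(x)\propto e^{\cos x}/(1+x^2)$, $d=\pi$ and $x_n=2\pi(n+1)$. Each ratio in~(\ref{eq:ladder}) compares a trough of the cosine to the next peak. The ratios tend to $e^{-2}$, so the sequence is a $(\pi,c)$-ladder for every $c<e^2$.

Condition (iv) is not redundant. Let $p(x)\propto(1+x^2)^{-1}\exp(\cos x/\sqrt{1+|x|})$, which is symmetric and fails (i) and (ii). Along any sequence with $x_k\geq x_{k-1}+d$, the $k$-th ratio is eventually at least $\exp(-2/\sqrt{1+x_{k-1}})$. This bound tends to $1$, so (iii) fails too. For $d=\pi$ and $x_n=2\pi(n+1)$, the logarithm of the $k$-th ratio is $-\sqrt{2/(\pi k)}+O(1/k)$. The products are therefore summable, and (iv) holds.

\section{Reversal on an interval of signals}
\label{sec:interval}

Like the main theorems of CH and H, Theorem~\ref{thm:main} concerns one pair of signals. Its noise pdf also need not be bounded. Both limitations disappear for a smooth prior whose density keeps rising at bounded intervals in one tail, while staying within a constant factor of a unimodal function.

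\begin{thm}
\label{thm:interval}
Let $X$ have a positive pdf $p$ such that $\ell:=\ln p$ is $C^2$ with bounded $\ell'$ and $\ell''$. Suppose there are $C,L,\gamma>0$ such that
\begin{enumerate}[(a)]
\item $p(y)\leq Cp(x)$ whenever $x$ lies between $0$ and $y$;
\item every closed interval of length $L$ in $[0,\infty)$ contains a point at which $\ell'\geq\gamma$.
\end{enumerate}
Then there are $\eta,\kappa>0$ and a positive $C^2$ noise pdf with $\sup_te^{\kappa|t|}f(t)<\infty$, such that
\[
\frac{\partial F_{X|Z}(w|z)}{\partial z}>0\quad\text{for all }w\in\R\text{ and }|z|<\eta.
\]
\end{thm}
\begin{proof}
Let $M$ bound $|\ell'|$ and $|\ell''|$, and put $\sigma:=\min\{L,\gamma/(2M)\}$. For each integer $j\geq0$, pick $y_j\in[(3j+1)L,(3j+2)L]$ with $\ell'(y_j)\geq\gamma$. Then $\ell'\geq\gamma/2$ on $(y_j-\sigma,y_j+\sigma)\subset[3jL,3(j+1)L]$. Take a nonzero $C^\infty$ function $\beta_0:\R\to[0,\frac12]$ supported in $(-\sigma,\sigma)$, and set
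\[
\beta(x):=\sum_{j\geq0}\beta_0(x-y_j),\qquad\lambda:=\frac{\gamma}{18L}\int\beta_0(x)dx.
\]
The product $\beta\ell'$ is nonnegative, and its integral over each $[3jL,3(j+1)L]$ is at least $9L\lambda$. Hence
\begin{equation}
\label{eq:drift}
\int_x^y\beta(t)\ell'(t)dt\geq3\lambda(y-x)-18L\lambda\quad\text{for }0\leq x\leq y.
\end{equation}

Let $\delta:=\min\{\frac14,\frac{\lambda}{4M}\}$ and $\alpha:=\delta+\beta$, so that $\delta\leq\alpha\leq\frac34$. Define
\[
G(x):=\exp\int_0^x\big[\lambda(1-\alpha(t))-\alpha(t)\ell'(t)\big]dt,\qquad g:=(1-\alpha)G.
\]
The integrand is at least $\lambda/2$ on $(-\infty,0]$ and at most $\frac54\lambda-\beta\ell'$ on $[0,\infty)$. Together with~(\ref{eq:drift}), this gives a constant $C_1$ such that
\begin{equation}
\label{eq:decay}
g(y)\leq C_1g(x)e^{-\lambda|y-x|/2}\quad\text{whenever $x$ lies between $0$ and $y$.}
\end{equation}
Take $f(t):=g(-t)/\int g(x)dx$ and $\kappa:=\lambda/2$. The first two derivatives of $\ln g$ are bounded, so $|g'|,|g''|\leq C_2g$ for some $C_2$. From $G'=\lambda g-\alpha G\ell'$ and $g=G-\alpha G$, it follows that
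\begin{equation}
\label{eq:identity}
p\,(\lambda g-g')=(\alpha Gp)'.
\end{equation}

The log odds of $X\leq w$ given $Z=z$ are $\Lambda(w,z):=\ln I_-(w,z)-\ln I_+(w,z)$, where
\[
I_-(w,z):=\int_{-\infty}^wp(x)g(x-z)dx,\qquad I_+(w,z):=\int_w^\infty p(x)g(x-z)dx.
\]
These may be differentiated twice in $z$ under the integral sign, because $g,g',g''$ are bounded and continuous. The function $\alpha Gp$ vanishes at $\pm\infty$, so~(\ref{eq:identity}) yields
\[
\partial_zI_{\mp}(w,0)=\pm(\alpha Gp)(w)-\lambda I_{\mp}(w,0).
\]
Assumption (a) and~(\ref{eq:decay}) give $\min\{I_-(w,0),I_+(w,0)\}\leq C_3p(w)g(w)$ with $C_3:=2CC_1/\lambda$, using $I_+$ for $w\geq0$ and $I_-$ for $w\leq0$. Since $\alpha G\geq\delta g$,
\[
\partial_z\Lambda(w,0)=(\alpha Gp)(w)\left[\frac{1}{I_-(w,0)}+\frac{1}{I_+(w,0)}\right]\geq\frac{\delta}{C_3}\quad\text{for all }w.
\]
Finally, $|\partial_zI_\pm|,|\partial_z^2I_\pm|\leq C_2I_\pm$ implies $|\partial_z^2\Lambda|\leq2(C_2+C_2^2)$ everywhere. Therefore $\partial_z\Lambda(w,z)>0$ for all $w$ whenever $|z|<\eta:=\delta/[2C_3(C_2+C_2^2)]$. The claim follows from $F_{X|Z}=1/(1+e^{-\Lambda})$.
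\end{proof}

In Theorem~\ref{thm:interval}, the prior and the noise are both unbounded in both directions, and the reversed signals fill an interval of positive probability. The affirmative answer to the question of H thus does not depend on how posteriors are defined on null sets. The next corollary finds the exact amount of oscillation needed in three families.

\begin{cor}
\label{cor:threshold}
Let $p(x)\propto e^{\theta\sin x}p_0(x)$, and put
\[
\theta^*:=\begin{cases}
0 & \text{if } p_0(x)=1/(1+x^2),\\
1 & \text{if } p_0(x)=1/\cosh x,\\
\infty & \text{if } p_0(x)=e^{-x^2/2}.
\end{cases}
\]
If $|\theta|\leq\theta^*$, then no noise distribution produces a weak reversal. If $|\theta|>\theta^*$, then the conclusion of Theorem~\ref{thm:interval} holds.
\end{cor}
\begin{proof}
Let $|\theta|\leq\theta^*$. In the first and third families, $p$ is monotone in each tail. In the second, $p\propto qe^h$ with $q(x)=e^{\theta\sin x-|x|}$, which is unimodal, and $h(x)=-\ln(1+e^{-2|x|})$, which has finite total variation. Corollary~\ref{cor:monotone} applies in each case.

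Let $|\theta|>\theta^*$. In the first two families, $\ell'(x)$ equals $\theta\cos x-2x/(1+x^2)$ and $\theta\cos x-\tanh x$ respectively, so $\ell'$ and $\ell''$ are bounded. Assumption (a) of Theorem~\ref{thm:interval} holds with $C=e^{2|\theta|}$. At all large $x$ with $\theta\cos x=|\theta|$, $\ell'(x)\geq(|\theta|-\theta^*)/2$. These points are $2\pi$ apart, so (b) holds for $L$ large enough.
\end{proof}

\section{Discussion}

For bounded priors, H shows that reversals for exact signals and for cutoffs go together. The two separate when the prior is unbounded above. If the quality of applicants or projects is Pareto or lognormal, then some unimodal assessment error makes a lower score better news than a higher one. Yet no independent additive error lets a screener obtain a strictly FOSD-better accepted pool by lowering the cutoff. The highest types pass either cutoff with probability close to one, so admitting more candidates dilutes their share.

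The results also separate the ranking of means, studied by LL, from the ranking of distributions. If $X$ is standard normal and the noise is $\pm2$ with equal probabilities, then $\E[X|Z=z]=z-2\tanh(2z)$ decreases near zero. By Corollary~\ref{cor:monotone}, however, under a normal prior and any independent additive noise, for any two signals some bounded nondecreasing payoff function has a strictly larger expectation after the higher one. This guarantee is weaker than the monotonicity in \cite{milgrom1981}, but it requires no assumption on the distribution of the noise.

\end{document}
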